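# Optimal rates of splitting methods for monotone inclusions with one-sided Lipschitz operators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone inclusion; One-sided Lipschitz condition; Splitting method; Rate of convergence; Lower bound

**Abstract.** Some splitting methods for $0\in F(x)+A(x)$ select steplengths by an inner-product test that ignores the skew-adjoint part of $F$. We ask how fast the inclusion can be solved if this test always passes. That is, $F$ is continuous on a Hilbert space and $0\le\langle F(x)-F(y),x-y\rangle\le L\|x-y\|^2$, but $F$ need not be Lipschitz continuous. If $A$ is maximal and $\mu$-strongly monotone, a new method that uses neither $L$ nor $\mu$ has error at most $\exp(-(1-o(1))\sqrt{2\mu N/L})$ after $N$ evaluations of $F$. In infinite dimensions, no deterministic method improves the constant in this exponent, so none converges linearly on the whole class. Without strong monotonicity, and under a normalization of $F$ and the solution, the optimal deterministic rate for the gap in infinite dimensions is of order $\log N/N$. Finally, for an over-relaxed projection-type method on strongly monotone problems of this class, a second steplength test of Dong improves the worst-case rate from $\exp(-ck^{1/3})$ to the optimal order $\exp(-ck^{1/2})$.

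## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We study the inclusion

$$0\in F(x)+A(x),\tag{1}$$

where $F:\mathcal H\to\mathcal H$ is continuous and monotone and $A:\mathcal H\rightrightarrows\mathcal H$ is maximal monotone. The three-operator systems of Dong [3] take this form in primal–dual variables; see Section 6.

The methods of [3] extend the following scheme from [2], whose roots are in [6,19,21]. Fix $t,\rho\in(0,1)$, $\theta\in(0,2)$ and $\alpha_{-1}>0$. Given $x^k$ and a trial steplength $\alpha$, put

$$\bar x=(I+\alpha A)^{-1}(x^k-\alpha F(x^k)),\qquad u=x^k-\bar x,\qquad d=u-\alpha(F(x^k)-F(\bar x)).\tag{2}$$

Let $\alpha_k$ be the first of $\alpha_{k-1},t\alpha_{k-1},t^2\alpha_{k-1},\dots$ for which

$$\alpha\langle u,F(x^k)-F(\bar x)\rangle\le(1-\rho)\|u\|^2.\tag{3}$$

If $u=0$, then $x^k$ is a solution. Otherwise set

$$x^{k+1}=x^k-\theta\gamma_kd,\qquad\gamma_k=\langle u,d\rangle/\|d\|^2.\tag{4}$$

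Unlike Tseng's test on $\|F(x^k)-F(\bar x)\|$ [23], test (3) puts no restriction on the steplength when $F$ is skew-adjoint. For non-Lipschitz $F$, Dong adds the test

$$\|d\|^2\le\tau\langle u,d\rangle,\qquad\tau>1.\tag{5}$$

He regards it as a device for the convergence proof that might be omitted in practice [3, Sect. 7.4].

Test (3) singles out a class of operators. It holds at all pairs of points with one fixed steplength exactly when, for some $\mu_F\ge0$ and $L>0$,

$$\mu_F\|x-y\|^2\le\langle F(x)-F(y),x-y\rangle\le(\mu_F+L)\|x-y\|^2\qquad\forall x,y\in\mathcal H.\tag{6}$$

For gradients, (6) implies Lipschitz continuity. For general monotone operators it does not, even locally. This raises a question that we have not found in the literature: *what is the best possible rate for (1) when Lipschitz continuity is replaced by (6)?*

For Lipschitz operators, the optimal rates are linear under strong monotonicity and of order $1/N$ otherwise [11,14,23,24]. Sharp constants for linear problems are studied in [18]. Other work treats Hölder continuous [11,20], locally Lipschitz [13] and $(L_0,L_1)$-Lipschitz operators [16]. For merely continuous operators, [8,22] prove convergence in finite dimensions, and [4] allows an explicitly given skew-adjoint linear term. None of these results determines the rate under (6).

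Write $\mu$ for the sum of the strong monotonicity constants of $F$ and $A$, and $N$ for the number of evaluations of $F$. We prove the following.

* If $\mu>0$, the optimal error is
$$\exp\Big(-(1+o(1))\sqrt{2\mu N/L}\Big).$$
A new method attains it without knowing $L$ or $\mu$ (Theorem 3.1). When $\dim\mathcal H=\infty$, every deterministic method has an instance on which it is no faster (Theorem 4.1). A skew-adjoint linear part of $F$, however large, affects only the $o(1)$ term of the upper bound.
* If $\mu=0$ and $\dim\mathcal H=\infty$, the optimal deterministic rate for the gap on a normalized class is of order $L\log N/N$ (Theorems 3.2 and 4.2).
* If $\mu>0$, scheme (2)–(4) has error $O(\exp(-ck^{1/3}))$. The exponent $1/3$ is attained in $\mathbb R^3$ for every $\theta\in(1,2)$ and all small $\alpha_{-1}$. Adding test (5) raises it to $1/2$ (Theorem 5.1).

Section 2 states the method, Section 3 proves its rates, and Section 4 gives the lower bounds. Section 5 examines test (5), Section 6 gives applications, and Section 7 concludes. Three auxiliary lemmas, adapted from classical arguments, are proved in Appendix A.

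We write $\log^+=\max\{\log,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Method

**Assumption 2.1.** (i) $F:\mathcal H\to\mathcal H$ is continuous and satisfies (6). (ii) $A$ is maximal monotone, and $A-\mu_AI$ is monotone for some $\mu_A\ge0$. (iii) Problem (1) has a solution $x^*$. We put $\mu=\mu_F+\mu_A$.

**Algorithm 2.1.**

**Step 0.** Choose $w_0\in\mathcal H$ and $\bar\alpha>0$. Set $w:=w_0$ and $j:=3$.

**Step 1.** Open stage $j$ by setting $k:=0$ and
$$\sigma=\frac1j,\quad\alpha=\alpha_j=\frac{\bar\alpha}{j^3},\quad p=\frac{1+\sigma}2,\quad q=\frac{1-\sigma}2,\quad x^{-2}=x^{-1}=x^0=w.$$

**Step 2.** Compute
$$y^k=(I+\alpha A)^{-1}\Big(\sigma x^k+(1-\sigma)x^{k-1}-\alpha\big[(1+\sigma)F(x^k)-\sigma F(x^{k-1})\big]\Big),\tag{7}$$
$$x^{k+1}=(y^k-qx^{k-1})/p,$$
and put
$$s^k=x^{k+1}-x^k,\quad g^k=2p\alpha\big(F(x^{k+1})-F(x^k)\big),\quad w^k=px^{k+1}+qx^k-\tfrac12g^k.\tag{8}$$

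**Step 3.** If
$$\|g^k\|^2+\frac2\sigma\langle g^k,s^k\rangle\le(1-2\sigma)\|s^k\|^2+\sigma^2\|s^{k-1}\|^2,\tag{9}$$
accept the step: set $w:=w^k$ and $k:=k+1$, and go to Step 2. Otherwise reject it: keep $w$, set $j:=j+1$, and go to Step 1.

We use (8) for $k=-2,-1$ too. Then $s^k=g^k=0$ for these indices, and $w^{-1}$ is the starting point of the stage. We regard step $-1$ as accepted, since it satisfies (9).

Let $w_N$ be the value of $w$ after $N$ evaluations of $F$. Each step costs one evaluation and one resolvent, and opening a stage costs one evaluation. So if the $N$th evaluation occurs in stage $j$, at least $N-2j$ steps with $k\ge0$ have been accepted.

**Remark 2.1.** Step 2 interpolates between two known schemes. For $\sigma=1$ it is forward-reflected-backward splitting [10], whose sharp steplength bound for $\kappa$-Lipschitz operators is $1/(2\kappa)$ [17]. For $\sigma=0$ it is the Crank–Nicolson leapfrog scheme [9]. When $(\mu_F+L)/\kappa\ll\sigma\ll1$, test (9) permits $\alpha$ close to $1/\kappa$. This factor of two is what yields the optimal constant.

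## 3. Rates of convergence

Assumption 2.1 is in force throughout this section. Within a stage, define

$$\Phi_k=\frac{1+\sigma^2}4\|s^k\|^2-q\langle g^k,s^k\rangle-\frac14\|g^k\|^2,\qquad r_k=\Phi_k+\frac{\sigma^2}2\|s^{k-1}\|^2,$$

$$E_k(z)=\|w^k-z\|^2+r_k,\qquad\Delta_k=\frac\sigma2\|s^k+g^{k-1}\|^2+\frac{\sigma^2}2\|s^{k-1}\|^2+\frac{\sigma^2}3\|s^{k-2}\|^2.$$

Since $\langle g^k,s^k\rangle\ge0$ and $q\le1/(2\sigma)$, test (9) gives, for every accepted step,

$$\frac\sigma2\|s^k\|^2+\frac{\sigma^2}4\|s^{k-1}\|^2\le r_k\le\frac12\|s^k\|^2+\frac{\sigma^2}2\|s^{k-1}\|^2,\qquad\|g^k\|^2\le\|s^k\|^2+\sigma^2\|s^{k-1}\|^2.\tag{10}$$

In particular $r_k\ge0$. As $r_{-1}=0$, opening a new stage does not increase $E(z)$ above its last accepted value.

**Lemma 3.1.** *For every accepted step $k\ge0$ and every $v\in(F+A)(z)$,*

$$E_k(z)+2\alpha\langle v,y^k-z\rangle+2\alpha\mu\|y^k-z\|^2+\Delta_k\le E_{k-1}(z).\tag{11}$$

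*Moreover,*

$$E_k(x^*)\le\big(1-(1-\sigma)\min\{2\alpha\mu,\sigma^2/3\}\big)E_{k-1}(x^*).\tag{12}$$

**Proof.** We have $y^k=px^{k+1}+qx^{k-1}$. By (7), there is $a^k\in A(y^k)$ with

$$\alpha a^k=-ps^k-qs^{k-1}-\alpha F(x^k)-\frac{\sigma}{2p}g^{k-1}.\tag{13}$$

Substituting this in (8) gives

$$w^k=w^{k-1}-\alpha v^k,\qquad v^k:=pF(x^{k+1})+qF(x^{k-1})+a^k.$$

Write $x^\pm=x^{k\pm1}$ and $F^\pm=F(x^\pm)$. Since $p+q=1$,

$$\begin{aligned}\langle pF^++qF^--F(z),y^k-z\rangle={}&p\langle F^+-F(z),x^+-z\rangle+q\langle F^--F(z),x^--z\rangle\\&-pq\langle F^+-F^-,x^+-x^-\rangle.\end{aligned}$$

By convexity of $\|\cdot\|^2$, the first two terms on the right sum to at least $\mu_F\|y^k-z\|^2$. Adding the monotonicity inequality for $A$, we get

$$2\alpha\langle v^k-v,y^k-z\rangle\ge2\alpha\mu\|y^k-z\|^2-q\langle g^k+g^{k-1},s^k+s^{k-1}\rangle.$$

We also have

$$\|w^k-z\|^2-\|w^{k-1}-z\|^2=\|w^k-y^k\|^2-\|w^{k-1}-y^k\|^2-2\alpha\langle v^k,y^k-z\rangle,$$

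$$w^k-y^k=qs^{k-1}-\tfrac12g^k,\qquad y^k-w^{k-1}=ps^k+\tfrac12g^{k-1}.\tag{14}$$

So (11) follows once we show $\Xi\le r_{k-1}-r_k-\Delta_k$, where

$$\Xi=q\langle g^k+g^{k-1},s^k+s^{k-1}\rangle+\|qs^{k-1}-\tfrac12g^k\|^2-\|ps^k+\tfrac12g^{k-1}\|^2.$$

On expansion the terms $\langle g^k,s^{k-1}\rangle$ cancel, and

$$\Xi=\Phi_{k-1}-\Phi_k-\frac\sigma2\|s^k+g^{k-1}\|^2-\frac\sigma2\|s^{k-1}\|^2+\Big[\frac\sigma2\|g^{k-1}\|^2+2q\langle g^{k-1},s^{k-1}\rangle\Big].$$

By (9) at step $k-1$ and $2q\le1$, the bracket is at most
$$\frac\sigma2(1-2\sigma)\|s^{k-1}\|^2+\frac{\sigma^3}2\|s^{k-2}\|^2.$$
Since $\sigma\le1/3$, this proves (11).

Next, $y^k-w^{k-1}=p(s^k+g^{k-1})-\frac\sigma2g^{k-1}$ and $2p^2\le1$. Hence (10) gives $\|y^k-w^{k-1}\|^2\le2\Delta_k/\sigma$ and $r_{k-1}\le\Delta_k/\sigma^2$. Therefore

$$(1-\sigma)E_{k-1}(x^*)\le\|y^k-x^*\|^2+\frac1\sigma\|y^k-w^{k-1}\|^2+r_{k-1}\le\|y^k-x^*\|^2+\frac{3\Delta_k}{\sigma^2}.$$

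Combining this with (11) for $(z,v)=(x^*,0)$ proves (12). □

The next lemma shows that a late rejection can occur only at a very accurate point.

**Lemma 3.2.** *There is a sequence $\epsilon_j\to0$ with the following property. If $j$ is large and step $k$ of stage $j$ is rejected, then*

$$\|F(y^k)+a^k\|+\|y^k-w^{k-1}\|\le\exp\Big(-\frac{1-\epsilon_j}{L\alpha_j}\Big),\tag{15}$$

*where $a^k\in A(y^k)$ is given by (13).*

**Proof.** By Lemma 3.1, $E_{k-1}(x^*)\le\|w_0-x^*\|^2$. By (10), $s^{k-1}$ and $g^{k-1}$ have norm $O(j)$. The same then holds for $x^k=w^{k-1}+qs^{k-1}+\frac12g^{k-1}$ and for $x^{k-1}$.

Now use $x^*=(I+\alpha A)^{-1}(x^*-\alpha F(x^*))$, nonexpansiveness of the resolvent, and the growth bound in Lemma A1. They show that $y^k$ and $x^{k+1}$ also have norm $O(j)$. So Lemma A1 gives, for distinct $x,x'\in\{x^{k-1},x^k,x^{k+1},y^k\}$,

$$\|F(x)-F(x')\|\le\|x-x'\|\Big(Cj+L\log^+\frac1{\|x-x'\|}\Big).\tag{16}$$

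Since $\alpha=\bar\alpha\sigma^3$, (6) gives $\frac2\sigma\langle g^k,s^k\rangle\le\sigma\|s^k\|^2$ for large $j$. Rejection therefore implies

$$\|g^k\|^2>(1-3\sigma)\|s^k\|^2+\sigma^2\|s^{k-1}\|^2.\tag{17}$$

Thus $s^k\ne0$, and (16) yields

$$\sqrt{1-3\sigma}<(1+\sigma)\alpha_j\Big(Cj+L\log^+\frac1{\|s^k\|}\Big).$$

Call a vector *small* if its norm is at most $\exp(-(1-o(1))/(L\alpha_j))$. The last inequality says that $s^k$ is small. Since $1/\alpha_j=j^3/\bar\alpha$, smallness is preserved by sums and by factors polynomial in $j$. By (16), it also passes from $x-x'$ to $F(x)-F(x')$.

Hence $g^k$ is small, and so is $s^{k-1}$ by (17). It follows that $g^{k-1}$, $y^k-x^k=ps^k-qs^{k-1}$ and $F(y^k)-F(x^k)$ are small. The identities (13) and (14) do not depend on acceptance, and they give (15). □

**Theorem 3.1.** *If Assumption 2.1 holds with $\mu>0$, then Algorithm 2.1 satisfies*

$$\|w_N-x^*\|\le\exp\Big(-(1-o(1))\sqrt{2\mu N/L}\Big)\qquad(N\to\infty),$$

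*where the $o(1)$ term depends on the problem, on $w_0$ and on $\bar\alpha$.*

**Proof.** Let $E$ be the value of $E_k(x^*)$ at the latest accepted step $k\ge-1$ of the current stage. It never increases, and $\|w-x^*\|^2\le E$. We may assume that $E$ never vanishes. If there are finitely many stages, (12) gives linear convergence and we are done. Otherwise put $\Lambda=-\frac12\log E$ and fix $\epsilon\in(0,1)$.

At a rejection, strong monotonicity gives $\|y^k-x^*\|\le\|F(y^k)+a^k\|/\mu$. The next stage opens with $E=\|w^{k-1}-x^*\|^2$. By Lemma 3.2 and $\alpha_{j-1}/\alpha_j\to1$, we thus have

$$\Lambda\ge\frac{1-\epsilon}{L\alpha_j}\quad\text{throughout stage }j,\tag{18}$$

for all large $j$.

By (12), each accepted step of such a stage increases $\Lambda$ by at least $(1-\epsilon)\mu\alpha_j$. By (18), it increases $\Lambda^2$ by at least $2(1-\epsilon)^2\mu/L$. So after $N$ evaluations, in stage $j$,

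$$\Lambda^2\ge2(1-\epsilon)^2\frac\mu L\,(N-2j-C_\epsilon).$$

Finally, (18) gives $j=O(\Lambda^{1/3})$. Hence $\liminf\Lambda^2/N\ge2(1-\epsilon)^2\mu/L$, and we let $\epsilon\to0$. □

Without strong monotonicity we measure accuracy by the restricted gap

$$\operatorname{gap}_R(y)=\sup\{\langle v,y-z\rangle:\ v\in(F+A)(z),\ \|z-w_0\|\le R\},\qquad R>\|w_0-x^*\|.$$

Let $J\ge3$ be the least integer with $2L\alpha_J\log N\le1$. If stage $J$ has ended within $N$ evaluations, let $\hat y_N$ be its rejected point $y^k$. Otherwise let $\hat y_N$ be the average of all accepted points $y^k$, weighted by their steplengths.

**Theorem 3.2.** *Under Assumption 2.1,*

$$\operatorname{gap}_R(\hat y_N)\le(1+o(1))\frac{LR^2\log N}N.$$

*For fixed $L,\mu_F,\bar\alpha,w_0$ and $R$, the $o(1)$ term is uniform over problems with a common bound for $\|F\|$ on the unit ball.*

**Proof.** Suppose that stage $J$ has ended. By Lemma 3.2, $\hat y_N$ stays bounded and $(F+A)(\hat y_N)$ contains a vector of norm at most $N^{-2+o(1)}$. By monotonicity, the gap is at most $N^{-2+o(1)}$.

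Otherwise at least $N-2J$ steps have been accepted, each with $\alpha\ge\alpha_J$. Summing (11) over them gives
$$\operatorname{gap}_R(\hat y_N)\le\frac{R^2}{2\alpha_J(N-2J)}.$$
Here $\alpha_J\sim1/(2L\log N)$ and $J=O((\log N)^{1/3})$.

Uniformity holds because the constants in Lemmas A1 and 3.2 depend only on the stated data. □

## 4. Lower bounds

In this section $\dim\mathcal H=\infty$. A *deterministic method* evaluates $F$ at points $z_0,z_1,\dots$. Both $z_N$ and its output $w_N$ are arbitrary functions of $F(z_0),\dots,F(z_{N-1})$. The method may know $A$, $L$ and $\mu_F$.

### 4.1. A building block

As in the classical lower bounds [12,14,24], we use an operator that reveals one coordinate per evaluation. The new difficulty is to make its skew part much larger than $L$ near the solution while keeping (6). This requires a symmetric part, which must not reveal further coordinates or add strong monotonicity.

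On real $\ell^2$, with basis $e_1,e_2,\dots$, let $(Tx)_n=x_{n+1}$. Put $S=\frac12(T^*-T)$ and $P=h(T)$, where

$$h(\zeta)=\frac2\pi-\frac4\pi\sum_{n\ge1}\frac{\zeta^{2n}}{4n^2-1}=\frac{1-\zeta^2}{\pi\zeta}\log\frac{1+\zeta}{1-\zeta}.$$

Then $\|P\|\le4/\pi$. The Fourier series of $|\sin\omega|$ shows that $\operatorname{Re}h(\mathrm e^{i\omega})=|\sin\omega|$. Define

$$(Vx)(\omega)=\sqrt{\sin\omega}\,\sum_{n\ge1}x_n\mathrm e^{in\omega},\qquad0<\omega<\pi,$$

as an element of complex $L^2(0,\pi)$ with the real inner product $\frac1\pi\operatorname{Re}\int_0^\pi f\bar g$. Parseval's identity gives

$$\|V\|\le1,\qquad\langle Px,x\rangle=\|Vx\|^2,\qquad\langle Sx,y\rangle=\langle iVx,Vy\rangle.\tag{19}$$

For $K,\eta>0$, define

$$G_{K,\eta}(x)=\tfrac12Px-\psi(\|Vx\|)Sx,\qquad\psi(r)=\min\{K,\log^+(\eta/r)\},\quad\psi(0)=K.$$

For $\delta>0$, put

$$u_\delta=(\mathrm e^{-\delta n})_{n\ge1},\qquad m(K,\delta)=\Big(K-\frac1\pi\log\coth\frac\delta2\Big)\sinh\delta.$$

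**Lemma 4.1.** *The continuous operator $G=G_{K,\eta}$ has the following properties.*

*(a) $0\le\langle G(x)-G(y),x-y\rangle\le\|x-y\|^2$.*

*(b) $\|G(x)-\frac12Px\|\le\eta/\mathrm e$.*

*(c) $G(0)=0$, and $G$ maps $\operatorname{span}\{e_1,\dots,e_n\}$ into $\operatorname{span}\{e_1,\dots,e_{n+1}\}$.*

*(d) If $x=cu_\delta$ and $\|Vx\|\le\eta\mathrm e^{-K}$, then $m(K,\delta)x+G(x)=\frac12cKe_1$.*

**Proof.** By (19), the linear term contributes $\frac12\|V(x-y)\|^2$ to the inner product in (a). By (19) and Lemma A2, the nonlinear term contributes at most this amount in absolute value. This proves (a).

Part (b) follows from $\|Sx\|\le\|Vx\|$ and $r\log^+(\eta/r)\le\eta/\mathrm e$. Part (c) holds because $P$ is upper triangular and $S$ is tridiagonal.

In (d) we have $\psi(\|Vx\|)=K$, and the claim follows from

$$Su_\delta=(\sinh\delta)u_\delta-\tfrac12e_1,\qquad Pu_\delta=h(\mathrm e^{-\delta})u_\delta,\qquad h(\mathrm e^{-\delta})=\frac{2\sinh\delta}\pi\log\coth\frac\delta2.\qquad\square$$

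### 4.2. The strongly monotone case

**Theorem 4.1.** *Let $\dim\mathcal H=\infty$, $L>0$, $\mu=\mu_F+\mu_A>0$ and $A=\mu_AI$. For every deterministic method there is an operator $F$, independent of $N$, such that Assumption 2.1 holds and*

$$\|w_N-x^*\|\ge\exp\Big(-(1+o(1))\sqrt{2\mu N/L}\Big)\qquad(N\to\infty).$$

**Proof.** We link blocks of decreasing size, so that each can be reached only through a distant coordinate of the preceding one.

*Parameters.* For large $j$, put $G_j=G_{j^2,1/j}$ and $L_j=L(1-2/j)$. We have $m(j^2,c/j^2)\to c$ locally uniformly in $c>0$. The intermediate value theorem therefore gives $\delta_j$ with

$$L_j\,m(j^2,\delta_j)=\mu+L/j,\qquad\delta_j\sim\frac\mu{Lj^2}.$$

Let $x_j^\circ=c_ju_{\delta_j}$, where $c_j>0$ is chosen so that $\|x_j^\circ\|=\mathrm e^{-j^2}/j$. Then $\log c_j=-j^2+O(\log j)$. By Lemma 4.1(d),

$$(\mu+L/j)x_j^\circ+L_jG_j(x_j^\circ)=b_je_1,\qquad b_j=\tfrac12L_jj^2c_j.\tag{20}$$

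Put

$$n_j=\Big\lceil\frac{2j-\sqrt j}{\delta_j}\Big\rceil,\qquad\varepsilon_{j+1}=\frac{b_{j+1}}{c_j\mathrm e^{-\delta_jn_j}}.$$

Then $\log\varepsilon_{j+1}=-\sqrt j+O(\log j)$. Fix $j_0\ge3$ so large that all these quantities are defined for $j\ge j_0$, and $\varepsilon_j\le L/j$ for $j>j_0$.

*The operator.* On $\mathcal K=\bigoplus_{j\ge j_0}\ell^2$, with blocks $x_j$, define

$$F_0(x)_j=\frac Ljx_j+L_jG_j(x_j)-\beta_j(x)e_1,$$

where $\beta_{j_0}(x)=b_{j_0}$ and $\beta_j(x)=\varepsilon_j\langle x_{j-1},e_{n_{j-1}}\rangle$ for $j>j_0$.

By Lemma 4.1(b) and $\sum j^{-2}<\infty$, $F_0$ is a bounded affine map plus a uniform limit of continuous maps. Hence it is continuous. Since $\beta_j(x^\circ)=b_j$, (20) gives $\mu x^\circ+F_0(x^\circ)=0$.

Let $\xi=x-y$. The terms $\beta_j$ contribute to $\langle F_0(x)-F_0(y),\xi\rangle$ at most

$$\sum_{j>j_0}\varepsilon_j\|\xi_{j-1}\|\|\xi_j\|\le\sum_{j\ge j_0}\frac Lj\|\xi_j\|^2$$

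in absolute value. Together with Lemma 4.1(a) and $L_j+2L/j=L$, this gives
$$0\le\langle F_0(x)-F_0(y),\xi\rangle\le L\|\xi\|^2.$$

*Counting evaluations.* Put $N_j=\sum_{j_0\le l<j}n_l$, and assign level $N_j+n$ to the $n$th coordinate of block $j$. Let $\mathcal K_n$ be the span of the coordinates of level at most $n$. The coupling $\beta_j$ leads from level $N_j$ to level $N_j+1$. With Lemma 4.1(c), this shows $F_0(\mathcal K_n)\subset\mathcal K_{n+1}$.

Lemma A3 now provides $F=\mu_FI+WF_0W^*$ satisfying Assumption 2.1, with $\|w_N-x^*\|\ge\operatorname{dist}(x^\circ,\mathcal K_N)$ for all $N$.

Let $j$ be the least index with $N_j\ge N$. Block $j$ is orthogonal to $\mathcal K_N$, so the error is at least $\mathrm e^{-j^2}/j$. Finally, $n_j\sim2Lj^3/\mu$ and $N_j\sim Lj^4/(2\mu)$, so $j^2\sim\sqrt{2\mu N/L}$. □

### 4.3. The monotone case

**Theorem 4.2.** *Let $\dim\mathcal H=\infty$, $A=0$, $w_0=0$ and $L>0$. For all sufficiently large $N$ and every deterministic method, there is an $F$ satisfying Assumption 2.1 with $\mu_F=0$, $\|x^*\|=1$ and $\|F(x)\|\le L(1+\|x\|)$, such that*

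$$\operatorname{gap}_2(w_N)\ge\frac{L\log N}{200\,N}.$$

**Proof.** Take $\delta=1/N$ and $x^\circ=u_\delta/\|u_\delta\|$. By (19),
$$\|Vx^\circ\|^2=h(\mathrm e^{-\delta})\sim\frac2\pi\frac{\log N}N.$$
Put $K=-\log\|Vx^\circ\|\sim\frac12\log N$. Then

$$m:=m(K,\delta)\sim\Big(\frac12-\frac1\pi\Big)\frac{\log N}N,$$

which is positive because $\pi>2$. Put

$$L'=\frac L{1+m},\qquad\nu=L'm,\qquad F_0(x)=L'\Big(G_{K,1}(x)-\frac K{2\|u_\delta\|}e_1\Big).$$

By Lemma 4.1(d), $\nu x^\circ+F_0(x^\circ)=0$. Assign level $n$ to $e_n$. Lemma A3 gives $F=\nu I+WF_0W^*$ with $\|x^*\|=1$ and $\|w_N-x^*\|\ge\mathrm e^{-\delta N}=1/\mathrm e$.

Since $\nu+L'=L$, the operator $F$ satisfies (6) with constants $0$ and $L$. The growth bound follows from Lemma 4.1(b), $\|P\|\le4/\pi$ and $K/\|u_\delta\|\to0$.

Let $z$ be the point of the segment $[x^*,w_N]$ at distance $1/(2\mathrm e)$ from $x^*$. Then $\|z\|\le2$, and $w_N-z=\lambda(z-x^*)$ with $\lambda\ge1$. As $F$ is $\nu$-strongly monotone,

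$$\operatorname{gap}_2(w_N)\ge\lambda\langle F(z),z-x^*\rangle\ge\frac\nu{4\mathrm e^2}.$$

It remains to note that $(\frac12-\frac1\pi)/(4\mathrm e^2)>1/200$. □

Together with Theorem 3.2, this shows that the minimax gap on this class has exact order $L\log N/N$.

## 5. The role of the second steplength test

We return to scheme (2)–(4). In this section $x^k$ and $\alpha_k$ denote its iterates and steplengths.

**Theorem 5.1.** *Let Assumption 2.1 hold with $\mu>0$.*

*(a) With test (3) alone, $\|x^k-x^*\|\le C\exp(-ck^{1/3})$.*

*(b) If the steplength must pass both (3) and (5), every back-tracking loop is finite and $\|x^k-x^*\|\le C\exp(-ck^{1/2})$.*

*(c) Let $\theta\in(1,2)$ and $\alpha_{-1}<\min\{1-1/\theta,\frac23(1-\rho)\}$. There are such a problem in $\mathbb R^3$ and a nonempty open set of starting points for which, with test (3) alone, $\|x^k-x^*\|\ge c\exp(-Ck^{1/3})$.*

**Proof.** Assume that no iterate equals $x^*$, and put
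$$\Lambda_k=1+\log\frac{\|x^0-x^*\|}{\|x^k-x^*\|}.$$
For every trial steplength, $d/\alpha\in(F+A)(\bar x)$, so

$$\langle d,\bar x-x^*\rangle\ge\alpha\mu\|\bar x-x^*\|^2.\tag{21}$$

Test (3) says that $\langle u,d\rangle\ge\rho\|u\|^2$. Expanding (4) and using $\alpha_k\le\alpha_{-1}$, we get

$$\begin{aligned}\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2-\theta(2-\theta)\rho\gamma_k\|u\|^2-2\theta\mu\alpha_k\gamma_k\|\bar x-x^*\|^2\\&\le(1-c\alpha_k\gamma_k)\|x^k-x^*\|^2.\end{aligned}$$

Thus $\Lambda_{k+1}\ge\Lambda_k+c\alpha_k\gamma_k$, and all iterates and trial points are bounded.

For a trial steplength, let $\kappa=\|F(x^k)-F(\bar x)\|/\|u\|$. Lemma A1 gives $\kappa\le C+L\log^+(1/\|u\|)$. By (21),
$$\|x^k-x^*\|\le\|u\|+\frac{\|d\|}{\alpha\mu}\le C(\alpha^{-1}+\kappa)\|u\|.$$
Combining these bounds and absorbing $\log^+\kappa$ on the left, we obtain

$$\kappa\le C\big(\Lambda_k+\log^+(1/\alpha)\big).\tag{22}$$

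(a) Test (3) passes whenever $\alpha\le(1-\rho)/(\mu_F+L)$, so $\inf\alpha_k>0$. By (22), $\gamma_k\ge\rho/(1+\alpha_k\kappa)^2\ge c/\Lambda_k^2$. Hence $\Lambda_{k+1}^3\ge\Lambda_k^3+c$.

(b) Both tests pass whenever $\alpha\kappa$ is below a positive constant depending only on $\rho$ and $\tau$. By (22), a rejected $\alpha$ therefore satisfies $1/\alpha\le C\Lambda_k$. So each loop is finite. Since $\Lambda_k$ is nondecreasing, induction gives $\alpha_k\ge c/\Lambda_k$. Test (5) gives $\gamma_k\ge1/\tau$, and hence $\Lambda_{k+1}^2\ge\Lambda_k^2+c$.

(c) On $\mathbb R\times\mathbb C$, take $A=0$, $F(0)=0$ and

$$F(x)=(\xi,(1+i\phi)z),\qquad x=(\xi,z),\quad\phi=\log^+(1/\|x\|).$$

By Lemma A2, (6) holds with $\mu_F=\frac12$ and $L=1$. So $\alpha=\alpha_{-1}$ is never reduced.

Put $\beta=\theta(1-\alpha)\in(1,2)$ and $\Psi(U)=((\beta-1)U+\beta)^2/U$. This function is convex on $(0,\infty)$ and is at least $4\beta(\beta-1)$. Also, $\Psi(U)/U\to(\beta-1)^2<1$ as $U\to\infty$. It therefore maps some compact interval $\mathcal I\subset(0,\infty)$ into the interior of $\mathcal I$.

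Let $x\to0$ with $U:=\phi^2|z|^2/\xi^2\in\mathcal I$. The following estimates are uniform in $U$. We have
$$\bar x=\big((1-\alpha)\xi,\ (1-\alpha-i\alpha\phi)z\big),$$
so $\log(1/\|\bar x\|)=\phi+O(1)$. Consequently,

$$\langle F(x),F(\bar x)\rangle\sim(1-\alpha)(1+U)\xi^2,\qquad\|F(\bar x)\|^2\sim\alpha^2\phi^2U\xi^2.$$

Since $u=\alpha F(x)$ and $d=\alpha F(\bar x)$, the next iterate is $x-\lambda F(\bar x)$ with $\lambda\sim\beta(1+1/U)/(\alpha\phi^2)$. Its components satisfy

$$\xi^+=(1-O(\phi^{-2}))\xi,\qquad z^+=\big(1-\beta(1+1/U)+o(1)\big)z,$$

and so $U^+=\Psi(U)+o(1)$.

The norms $\|x^k\|$ do not increase. Hence $U$ stays in $\mathcal I$ if $x^0$ is small and its value of $U$ is interior to $\mathcal I$. Then $\log(1/|\xi|)=\phi+O(1)$ grows by $O(\phi^{-2})$ per iteration, so its cube grows by $O(1)$. This proves (c). □

## 6. Applications

A first application is to the systems of [3],

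$$0\in F_i(x_i)+A_i(x_i)+Q_i^*B\Big(\sum\nolimits_{l=1}^nQ_lx_l-b\Big),\qquad i=1,\dots,n,$$

with $A_i,B$ maximal monotone and $Q_i$ bounded and linear. Suppose that the system has a solution, and that each $F_i$ is continuous and satisfies (6) with constants $0$ and $L$. The primal–dual form is (1) with

$$F(x,u)=\Big((F_i(x_i)+Q_i^*u)_i,\ b-\sum\nolimits_lQ_lx_l\Big),\qquad A=A_1\times\dots\times A_n\times B^{-1}.$$

The operators $Q_i$ cancel in (6), and Algorithm 2.1 splits all the operators. Theorem 3.2 applies. If the $A_i$ and $B^{-1}$ are $\mu$-strongly monotone, so does Theorem 3.1, and the constant in its exponent does not involve $\|Q_i\|$.

A second application is to a continuously differentiable convex–concave function $f$ that has a saddle point. Suppose only that $\nabla_xf(\cdot,y)$ and $\nabla_yf(x,\cdot)$ are $L$-Lipschitz. Then $\frac L2\|x\|^2-\frac L2\|y\|^2-f$ is also convex–concave, so $F=(\nabla_xf,-\nabla_yf)$ satisfies (6) with $\mu_F=0$. Theorem 3.2 gives the rate $O(\log N/N)$ for $\operatorname{gap}_R$ with no assumption on mixed derivatives. We do not claim a lower bound for this subclass.

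## 7. Conclusions

The one-sided condition (6) can replace Lipschitz continuity, and we have determined the cost for deterministic methods in infinite dimensions. In the monotone case it is one logarithm. In the strongly monotone case, linear convergence is replaced by the rate $\exp(-(1+o(1))\sqrt{2\mu N/L})$. Dong's second test is enough to bring scheme (2)–(4) to the optimal order. We have not treated randomized methods, or the sharpness of Theorem 5.1(a) for $\theta\le1$.

## Appendix A

In finite dimensions, log-Lipschitz continuity of vector fields with bounded symmetric gradient is classical; see Reimann [15]. We need a Hilbert space version in which the coefficient of the logarithm is exactly $L$.

**Lemma A1.** *Let $F$ be continuous and satisfy (6). Choose $r_0,M>0$ such that $\|F(z)\|\le M$ for $\|z\|\le r_0$. There is $C=C(\mu_F,L,r_0,M)$ such that $\|F(x)\|\le C(1+\|x\|^2)$ for all $x$, and*

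$$\|F(x)-F(y)\|\le\|x-y\|\Big(CD+L\log^+\frac1{\|x-y\|}\Big)$$

*whenever $D\ge1$, $\|x\|,\|y\|\le D$ and $x\ne y$.*

**Proof.** For $\|z\|\le r_0$, (6) gives

$$\langle F(x),z\rangle\le\langle F(x),x\rangle-\langle F(z),x-z\rangle\le(\mu_F+L)\|x\|^2+M(2\|x\|+r_0).$$

Taking the supremum over $z$ proves the growth bound.

The second claim is clear in dimension one. Otherwise put $r=\|x-y\|$. Choose orthonormal $a,b$ with $y-x=ra$ and $F(y)-F(x)\in\operatorname{span}\{a,b\}$, and define

$$f(\xi+i\eta)=\langle F(x+\xi a+\eta b),a\rangle+i\langle F(x+\xi a+\eta b),b\rangle.$$

Then $|f(r)-f(0)|=\|F(y)-F(x)\|$. The function $f$ and its mollifications satisfy (6) on $\mathbb C$.

Suppose first that $f$ is smooth. The symmetric part of its Jacobian has eigenvalues $\operatorname{Re}\partial f\pm|\bar\partial f|$, so $|\bar\partial f|\le L/2$. The Cauchy–Pompeiu formula on the disc of radius $R=4D\ge2r$ gives

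$$\frac{|f(r)-f(0)|}r\le\frac2R\max_{|\zeta|=R}|f(\zeta)|+\frac L{2\pi}\iint_{|\zeta|<R}\frac{d\xi\,d\eta}{|\zeta||\zeta-r|},\qquad\zeta=\xi+i\eta.$$

By mollification, this inequality holds without smoothness.

The integrand is at most $r^{-1}(|\zeta|^{-1}+|\zeta-r|^{-1})$, so the region $|\zeta|<2r$ contributes at most $8\pi$ to the integral. The rest contributes at most
$$2\pi\int_{2r}^R\frac{ds}{s-r}\le2\pi\log\frac Rr.$$
By the growth bound, the right-hand side is thus at most $CD+4L+L\log(4D/r)$. The claim follows. □

The next inequality is a form of that of Cazenave and Haraux [1]. The operator in it is an infinitesimal version of the logarithmic spiral in John's rotation problem [5,7].

**Lemma A2.** *Let $\mathcal J$ be skew-adjoint with $\|\mathcal J\|\le1$, and let $|\psi(r)-\psi(s)|\le|\log(r/s)|$ for $r,s>0$. Then $\Gamma(x)=\psi(\|x\|)\mathcal Jx$, with $\Gamma(0)=0$, is continuous and*

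$$|\langle\Gamma(x)-\Gamma(y),x-y\rangle|\le\tfrac12\|x-y\|^2.$$

**Proof.** Continuity follows from $r\psi(r)\to0$ as $r\to0$, so we may assume $x,y\ne0$. Let $r,s$ be their norms, $\vartheta$ their angle, and $\lambda=|\log(r/s)|$. Since $\mathcal Jx\perp x$, the left-hand side equals

$$|\psi(r)-\psi(s)|\,|\langle\mathcal Jx,y\rangle|\le rs\lambda\sin\vartheta.$$

The right-hand side equals $rs(\cosh\lambda-\cos\vartheta)$. Finally,
$$\lambda\sin\vartheta+\cos\vartheta\le\sqrt{1+\lambda^2}\le\cosh\lambda.\qquad\square$$

The last lemma is the resisting-oracle argument of Nemirovski and Yudin [12].

**Lemma A3.** *Let $\mathcal K$ be a Hilbert space with an orthonormal basis whose vectors have positive integer levels, finitely many at each level. Let $\mathcal K_n$ be the span of those of level at most $n$. Suppose that $F_0:\mathcal K\to\mathcal K$ is continuous, satisfies (6) with constants $0$ and $L$, and maps $\mathcal K_n$ into $\mathcal K_{n+1}$ for all $n\ge0$. Suppose also that $(\mu_F+\mu_A)x^\circ+F_0(x^\circ)=0$.*

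*If $\dim\mathcal H=\infty$, then for every deterministic method there is a linear isometry $W:\mathcal K\to\mathcal H$ with the following property. The operators $F=\mu_FI+WF_0W^*$ and $A=\mu_AI$ satisfy Assumption 2.1 with $x^*=Wx^\circ$, and*
$$\|w_N-x^*\|\ge\operatorname{dist}(x^\circ,\mathcal K_N)\quad\text{for all }N.$$

**Proof.** Assumption 2.1 holds for every isometry $W$. We construct $W$ by induction.

Suppose that $W$ is defined on $\mathcal K_n$ and that the first $n$ answers are fixed. They determine $z_n$ and $w_n$. Map the basis vectors of level $n+1$ to orthonormal vectors that are orthogonal to $W\mathcal K_n$ and to all $z_l,w_l$ with $l\le n$.

All later basis vectors will also be mapped orthogonally to $z_n$ and $w_n$. So $W^*z_n$ and $W^*w_n$ lie in $\mathcal K_n$ and are already determined. The answer $F(z_n)$ then involves $W$ only on $\mathcal K_{n+1}$, which completes the induction.

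Finally, $\|w_N-x^*\|\ge\|W^*w_N-x^\circ\|\ge\operatorname{dist}(x^\circ,\mathcal K_N)$. □
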